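\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\var}{\mathrm{VaR}}
\newcommand{\covar}{\mathrm{CoVaR}}
\newcommand{\coes}{\mathrm{CoES}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Finite-Sample Inference for Extreme CoVaR and CoES\\ under Arbitrary Dependence}
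\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
CoVaR and CoES describe the loss of an institution when the financial system exceeds its Value-at-Risk (VaR). At high levels they rest on a handful of joint exceedances, yet the available inference is asymptotic and presupposes a form of tail dependence. We construct a confidence interval for CoVaR whose coverage is guaranteed for every sample size, all tail levels and every joint law with continuous margins. At each law it is as informative as any valid interval, up to a constant factor in the sample size. At regular laws it attains the efficiency bound, also when the levels tend to one. We then determine the cost of leaving the dependence unrestricted. CoVaR at level $\tau$ can be estimated uniformly consistently if and only if $n(1-\tau)^3\to\infty$, and we find the exact asymptotic minimax risk. If the stressed loss has a Pareto-type tail with second-order index $\rho$, the minimax rate for extreme CoVaR and CoES from $k$ stress events is $k^{-\rho/(2\rho+2)}$ times the extrapolation logarithm, slower than the classical $k^{-\rho/(2\rho+1)}$. One finite-sample valid band attains this rate, and adapts without loss to a scale of faster rates that ends at the classical one.
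\end{abstract}

\section{Introduction}\label{sec:intro}

The Conditional Value-at-Risk (CoVaR) of \cite{Adrian2016} and the associated Conditional Expected Shortfall (CoES) are standard measures of systemic risk. They are also hard to estimate. Twenty years of daily data contain about twelve days on which the system exceeds its 95\% VaR and an institution exceeds its 95\% CoVaR. At 99\% the expected number is one half. A reported value is therefore of little use without a reliable statement of its uncertainty.

We condition on an exceedance, as in \cite{Girardi2013} and \cite{Nolde2020}. Let $X$ be the loss of an institution and $Y$ that of the system. For a stress probability $p$ and a risk probability $q$, put
\begin{equation}\label{eq:covar}
\Psi(x):=\bP\bigl(X>x\mid Y>\var_Y(1-p)\bigr),\qquad \covar(p,q):=\inf\{x:\Psi(x)\le q\},
\end{equation}
and
\begin{equation}\label{eq:coes}
\coes(p,q):=\bE\bigl[X\mid X>\covar(p,q),\,Y>\var_Y(1-p)\bigr]=\frac1q\int_0^q\covar(p,u)\,du .
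\end{equation}
We call the law with survival function $\Psi$ the \emph{stressed law}. The usual $\covar_{X|Y}(\tau)$ and $\coes_{X|Y}(\tau)$ are the case $p=q=1-\tau$.

Existing inference is asymptotic. At fixed levels, \cite{Francq2025} treat location-scale models, \cite{Fissler2024} develop backtests, and \cite{Huang2024} give large-sample intervals for the version that conditions on an equality. At extreme levels, \cite{Nolde2022} use a parametric tail copula, and \cite{Wang2026} prove asymptotic normality in a parametric model of asymptotic independence. The extreme-level methods require the user to know the dependence regime, and none of these results controls coverage at a given sample size.

\cite{ZhongHou2025} asked for fully nonparametric inference. They estimate CoVaR at an intermediate level $p=q=k/n$ by a two-step order statistic, extrapolate, and state normal limits with the unusual normalization $k^{3/2}/n$. Those limits are multiples of $\partial_2R(0,1)$, where $R$ is the tail copula, and their Assumption 2.1(a) requires this number to be positive. Since $R(0,y)=0$ for all $y$, it is always zero, so the stated limits give no confidence intervals. The same holds for the arXiv version of the companion paper \cite{Zhong2026}. Two questions remain. Can the uncertainty in extreme CoVaR and CoES be quantified with no model for the dependence? And does the rate $k^{3/2}/n$ have a statistical meaning?

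We answer both. First, $k^{3/2}/n$ is exactly the minimax normalization when the dependence is arbitrary (Theorem \ref{th:minimax}). Second, one interval for CoVaR is valid in finite samples for all laws, is optimal up to a constant at each individual law, and is asymptotically efficient at regular laws (Theorem \ref{th:main}). Thus it pays the slow rate only at laws where every valid interval must. Third, we obtain finite-sample valid bands for CoVaR and CoES beyond the range of the data, assuming only that the stressed law has a Pareto-type tail. Not knowing $\var_Y$ changes the optimal exponent of \cite{Hall1984}, and our bands attain the new exponent adaptively (Theorem \ref{th:extreme}). Theorem \ref{th:surface} treats the regime $n(1-\tau)=O(1)$. To our knowledge, these are the first finite-sample valid and optimal intervals for CoVaR and CoES.

Several ingredients come from elsewhere. The exact law of a two-step order statistic is due to \cite{Wald1943}. Projecting an exact joint confidence region gives valid but conservative intervals; see \cite{Chernozhukov2009}, and \cite{Miller2024} for the closely related difference of two quantiles. Maximizing a $p$-value over a confidence set for a nuisance parameter is due to \cite{Berger1994}. \cite{Andrews2016} calibrate a profile statistic conditionally on a functional nuisance parameter in a Gaussian limit experiment, and our resampling scheme can be seen as a finite-sample counterpart. For bounded means, \cite{Ming2026} combine validity with efficiency. We also use the Hellinger modulus of \cite{Donoho1991} and the extrapolation of \cite{Weissman1978}. Uniformly valid intervals for a univariate tail index are studied by \cite{Carpentier2014}.

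Section \ref{sec:meth} contains the methods and theorems, Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes. All proofs are in the supplementary material at the end.

\section{Methodologies}\label{sec:meth}

Let $\cP$ be the set of all laws on $\bbR^2$ with continuous margins, and let $(X_i,Y_i)$, $i\le n$, be independent with law $P\in\cP$. The levels $p,q\in(0,1/2]$ may depend on $n$. Write
\[
k:=np,\qquad m:=npq,\qquad \theta:=\covar(p,q).
\]
Thus $k$ and $m$ are the expected numbers of stress events and of joint exceedances. The variable $V:=\overline F_Y(Y)$ is uniform on $(0,1)$. Put
\[
G(x,v):=\bP(X>x,\,V\le v),\qquad y_v:=\var_Y(1-v).
\]
Then $\bP(X>x,Y>y)=G(x,\overline F_Y(y))$, $\Psi(x)=G(x,p)/p$ and $\Psi(\theta)=q$. We write $\Psi_P$ when the law matters. Let $\overline\Phi$ be the standard normal survival function. Fix $\alpha\in(0,1)$ and define $z$ by $2\overline\Phi(z)=\alpha$.

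An interval is \emph{honest} on a class of laws if, at the given $n$, it covers its target with probability at least $1-\alpha$ under every law in the class. For VaR, a randomized sign test gives an informative interval with coverage exactly $1-\alpha$ for all continuous laws. CoVaR has no such interval, so honesty is the strongest coverage requirement that can usefully be imposed.

\begin{proposition}\label{pro:noexact}
Suppose that a possibly randomized confidence set $J$ satisfies $\bP(\theta\in J)=1-\alpha$ for all $P\in\cP$. Then $\bP(x\in J)=1-\alpha$ for all $x\in\bbR$ and all $P\in\cP$.
\end{proposition}

\subsection{On the rate $k^{3/2}/n$}\label{sec:rate}

With no assumption on the margin of $X$, the natural error of an estimate $x$ is $\Psi(x)/q-1$, the relative error of the risk probability that it delivers. For a Pareto stressed law with extreme value index $\gamma$, we have $x/\theta=(\Psi(x)/q)^{-\gamma}$. Let $\hat\theta$ be the $\lceil m\rceil$-th largest $X_i$ among the $\lceil k\rceil$ observations with the largest $Y_i$. Up to one observation, this is the intermediate estimator of \cite{ZhongHou2025}.

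\begin{theorem}\label{th:minimax}
~
\begin{enumerate}[label=(\alph*)]
\item For all $n,p,q$ and every estimator $\tilde\theta$,
\[
\sup_{P\in\cP}\bP\left(\Bigl|\frac{\Psi_P(\tilde\theta)}{q}-1\Bigr|>\frac1{64}\min\Bigl\{1,\frac1{q\sqrt k}\Bigr\}\right)\ge\frac14 .
\]
\item If $kq^2\to\infty$, then $\Psi_P(\hat\theta)/q-1=O_{\bP}(1/(q\sqrt k))$ uniformly over $\cP$. If also $q\to0$, then for every $t>0$,
\begin{equation}\label{eq:minimax}
\lim_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\cP}\bP\left(\frac{q\sqrt k}{\sqrt{1-p}}\,\Bigl|\frac{\Psi_P(\tilde\theta)}{q}-1\Bigr|>t\right)=2\overline\Phi(t),
\end{equation}
and $\hat\theta$ attains this limit.
\end{enumerate}
\end{theorem}

For $p=q=1-\tau=k/n$ the normalization $q\sqrt k$ equals $k^{3/2}/n$. Uniform consistency therefore needs $n(1-\tau)^3\to\infty$, although joint exceedances are plentiful once $n(1-\tau)^2\to\infty$. The reason is that about $\sqrt k$ observations lie too close to $\var_Y$ to be classified as stressed or unstressed, and they may carry the largest values of $X$. They act like a contamination of size $k^{-1/2}$ in the sense of \cite{Huber1964}.

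\subsection{Interval estimation based on count resampling}\label{sec:interval}

The doubtful observations can be inspected, so an interval need not always be as wide as Theorem \ref{th:minimax} suggests. A point $(x,y)$ divides the plane into the cells
\[
C_1=\{X>x,Y>y\},\qquad C_2=\{X\le x,Y>y\},\qquad C_3=\{Y\le y\}.
\]
At $(\theta,y_p)$ their probabilities are known and equal $\pi:=(pq,\,p(1-q),\,1-p)$. For a data set $D$ of size $n_0$, let $N_D(x,y)$ be its vector of cell counts. With square roots taken coordinatewise and the Euclidean norm, define
\begin{equation}\label{eq:T}
h(\nu):=2\bigl\|\sqrt\nu-\sqrt{n_0\pi}\bigr\|,\qquad T_x(D):=\min_{y\in\bbR}h\bigl(N_D(x,y)\bigr).
\end{equation}
The law of $T_\theta$ depends on $P$. We calibrate it by redrawing only the three counts and filling the cells with the observed points. A vanishing fraction of the sample is kept in reserve to supply extra points when a redrawn count is larger than the observed one.

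\begin{algorithm}[htbp]
\caption{Procedure to compute the interval $I$ for $\covar(p,q)$.}\label{alg:I}
\begin{algorithmic}[1]
\REQUIRE Levels $\alpha,p,q$ and the sample $\{(X_i,Y_i)\}_{i=1}^n$.
\STATE Put $r:=\lfloor n/(2+m^{1/4})\rfloor$, $n_0:=n-r$, $c_\alpha:=\sqrt{12\log(6/\alpha)}$ and $R_n:=c_\alpha+\sqrt{\log(1+m)}$.
\STATE Let $D_0$ be the first $n_0$ observations. Write $N:=N_{D_0}$ and $T_x:=T_x(D_0)$. Call $(x,y)$ \emph{admissible} if $h(N(x,y))\le R_n$.
\STATE For admissible $(x,y)$ and a count vector $\nu$ with sum $n_0$, let $D(\nu)$ consist of the first $\nu_j$ observations of the full sample that fall in $C_j$, for $j=1,2,3$. Put $T^*(\nu):=T_x(D(\nu))$. If some cell has too few observations, put $T^*(\nu):=h(\nu)$.
\STATE With the data fixed and $\nu\sim\mathrm{Multinomial}(n_0,\pi)$, compute
\[
\hat\alpha(x,y):=\bP_\nu\bigl(h(\nu)>R_n\ \text{ or }\ T^*(\nu)\ge T_x\bigr).
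\]
\STATE Accept $x$ if $\hat\alpha(x,y)>\alpha$ for some admissible $(x,y)$. Output the convex hull $I$ of the accepted points.
\end{algorithmic}
\end{algorithm}

Nothing changes while $x$ and $y$ move between consecutive order statistics, so the procedure is a finite enumeration of polynomial size. It involves no density estimate and no bandwidth. To describe its accuracy at a given law, put
\begin{equation}\label{eq:d}
d_P(x):=\min_{0\le v\le1}\Bigl\|\sqrt{\bigl(G(x,v),\,v-G(x,v),\,1-v\bigr)}-\sqrt\pi\Bigr\| .
\end{equation}
The sharp constant needs the following local linearity condition, in which the law may also depend on $n$.

\begin{assumption}\label{ass:regular}
We have $m\to\infty$, and there are $s=s_n\in[0,1]$ and $\Lambda_n\to\infty$, $\Lambda_n\le m^{1/4}$, with the following property. Put
\[
\sigma^2:=k\{q(1-q)+(1-p)(s-q)^2\},\qquad Z_n(x):=k\{\Psi(x)-q\}/\sigma,\qquad w:=\sqrt{p/n}.
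\]
For each fixed $K$, uniformly over $|Z_n(x)|\le K$, $|v-p|\le\Lambda_nw$ and $|v'-v|\le w$,
\[
n\bigl|G(x,v')-G(x,v)-s(v'-v)\bigr|=o(\sigma).
\]
\end{assumption}

\begin{theorem}\label{th:main}
Let $I$ be the output of Algorithm \ref{alg:I}.
\begin{enumerate}[label=(\alph*)]
\item \emph{(Validity.)} For all $n,p,q$, the interval $I$ is honest on $\cP$.
\item \emph{(Optimality at every law.)} For all $n,p,q$, all $P\in\cP$ and all $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
I\subset\Bigl\{x:\ d_P(x)\le16\sqrt{\log\{6/(\alpha\beta)\}/n}\Bigr\}.
\]
Conversely, every interval $J$ that is honest on $\cP$ satisfies $\bP(x\in J)\ge1-\alpha-\sqrt n\,d_P(x)$ for all $x$ and $P$.
\item \emph{(Efficiency.)} Under Assumption \ref{ass:regular} with $\sqrt{\log m}=o(\Lambda_n)$,
\[
\bigl(Z_n(\inf I),\,Z_n(\sup I)\bigr)\xrightarrow{d}(W+z,\,W-z),\qquad W\sim N(0,1).
\]
Conversely, if intervals $J_n$ are honest on $\cP$ and $Z_n(\inf J_n)-Z_n(\sup J_n)\le2c$ with probability tending to one, then $c\ge z$.
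\end{enumerate}
\end{theorem}

Part (b) needs no regularity. Consider all points that some honest interval, even one designed for $P$, excludes with probability at least $\alpha+\varepsilon$ from $n$ observations. From any sample larger than $256\,\varepsilon^{-2}\log\{6/(\alpha\beta)\}\,n$, the interval $I$ excludes all of them at once with probability at least $1-\beta$.

\begin{remark}\label{rem:regular}
Assumption \ref{ass:regular} holds with $\Lambda_n=m^{1/4}$ in two standard situations.
\begin{enumerate}[label=(\roman*)]
\item The law and the levels are fixed, $\theta$ is the only solution of $\Psi=q$, and $(x,v)\mapsto\bP(X>x\mid V=v)$ is continuous at $(\theta,p)$. Then $s$ is its value there.
\item We have $q\to0$ and $m\to\infty$, and $X$ is \emph{right-tail increasing} in $Y$, that is, $G(x,v)/v$ is non-increasing in $v$. Then $0\le G(x,v')-G(x,v)\le(v'-v)G(x,p)/(v\wedge p)$ for $v<v'$. With $s=q$, the quantity in the assumption is therefore $O(q\sqrt k)=o(\sqrt m)$.
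\end{enumerate}
In case (ii), $\sigma^2=kq(1-q)$. So $I$ is asymptotically as short as the classical quantile interval that could be used if $\var_Y$ were known. On the diagonal the normalization is then $\sqrt m=k/\sqrt n$.
\end{remark}

\subsection{Extrapolative intervals based on the stressed tail}\label{sec:ext_tail}

Beyond the range of the data some assumption is unavoidable, because a part of the law with mass $o(1/n)$ can be changed without being noticed. We impose the usual univariate tail condition on the stressed law and nothing else. Fix $M,\rho>0$ and $0<\gamma_-<\gamma_+<1$.

\begin{assumption}\label{ass:hall}
There are $\kappa\in\bbR$ and $\gamma\in[\gamma_-,\gamma_+]$ such that
\[
|\log\covar(p,u)-\kappa+\gamma\log u|\le Mu^\rho,\qquad 0<u\le1/2 .
\]
\end{assumption}

For $\lambda\in[0,1]$, let $\cH_\lambda$ be the set of laws in $\cP$ that satisfy Assumption \ref{ass:hall} and
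\begin{equation}\label{eq:lambda}
|G(x,v)-G(x,p)|\le|v-p|\,\Psi(x)^\lambda\qquad\text{for all }x\text{ and }v,
\end{equation}
where $0^0=1$. Condition \eqref{eq:lambda} limits how strongly large losses may concentrate near the stress threshold. It is vacuous for $\lambda=0$, and it holds with $\lambda=1$ if $X$ is right-tail increasing in $Y$. The classes decrease in $\lambda$. Put
\[
a_\lambda:=k^{-1/(2\rho+\max\{1,\,2-2\lambda\})}.
\]
The next procedure does not use $\lambda$. It combines all dyadic risk levels and lets them share one confidence interval for $\var_Y$, which avoids a logarithmic loss.

\begin{algorithm}[htbp]
\caption{Procedure to compute bands for extreme CoVaR and CoES.}\label{alg:band}
\begin{algorithmic}[1]
\REQUIRE Levels $\alpha,p$, constants $M,\rho,\gamma_\pm$, and the sample $\{(X_i,Y_i)\}_{i=1}^n$.
\STATE Put $q_j:=2^ja_1$ and $t_j:=\sqrt{j+\log(8/\alpha)}$ for $j\ge0$.
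\STATE Put $E(y):=\#\{i:Y_i>y\}$ and $E(x,y):=\#\{i:X_i>x,Y_i>y\}$.
\STATE For each $j$ with $q_j\le1/2$, let $B_j$ be the set of $x>0$ for which some $y$ satisfies
\[
\bigl|\sqrt{E(y)}-\sqrt k\bigr|\le t_0\quad\text{and}\quad\bigl|\sqrt{E(x,y)}-\sqrt{kq_j}\bigr|\le t_j .
\]
\STATE Let $\widehat\Theta$ be the set of $(\kappa,\gamma)\in\bbR\times[\gamma_-,\gamma_+]$ such that each $B_j$ contains an $x$ with $|\log x-\kappa+\gamma\log q_j|\le Mq_j^\rho$.
\STATE For $\log\covar(p,u)$, output the convex hull of $\{\kappa-\gamma\log u\pm Mu^\rho:(\kappa,\gamma)\in\widehat\Theta\}$. For $\log\coes(p,u)$, do the same with $\kappa$ replaced by $\kappa-\log(1-\gamma)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:extreme}
Let $\beta\in(0,1)$. There are positive constants $c,C,k_0$, depending only on $\alpha,\beta,M,\rho,\gamma_\pm$, such that the following holds.
\begin{enumerate}[label=(\alph*)]
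\item For all $n,p$ and all $P\in\cH_0$, with probability at least $1-\alpha$ the intervals of Algorithm \ref{alg:band} cover $\log\covar(p,u)$ and $\log\coes(p,u)$ for all $u\in(0,1/2]$ simultaneously.
\item If $k\ge k_0$, $\lambda\in[0,1]$ and $P\in\cH_\lambda$, then with probability at least $1-\beta$ both intervals have length at most
\[
C\,a_\lambda^\rho\{1+\log(a_\lambda/u)\}\qquad\text{for all }u\le a_\lambda .
\]
\item If $k\ge k_0$, $\lambda\in[0,1]$ and $u\le a_\lambda$, then every estimator $\tilde\ell$ satisfies
\[
\sup_{P\in\cH_\lambda}\bP\Bigl(|\tilde\ell-\log\covar(p,u)|\ge c\,a_\lambda^\rho\{1+\log(a_\lambda/u)\}\Bigr)\ge\frac14 ,
\]
and the same holds for CoES.
\end{enumerate}
\end{theorem}

The optimal rate is thus the extrapolation logarithm multiplied by
\[
a_\lambda^\rho=\begin{cases}k^{-\rho/(2\rho+2-2\lambda)},&0\le\lambda\le1/2,\\ k^{-\rho/(2\rho+1)},&1/2\le\lambda\le1.\end{cases}
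\]
The second line is the rate of \cite{Hall1984} for $k$ direct draws from the stressed law. Estimating $\var_Y$ is therefore free in rate when $\lambda\ge1/2$, and costs a power of $k$ when $\lambda<1/2$. The band is honest on the largest class and has the optimal order of length on every smaller one.

\subsection{Extrapolative intervals based on the CoVaR surface}\label{sec:ext_surface}

If $n(1-\tau)=O(1)$, the stress event itself is hardly observed, and both levels must be extrapolated. Let $\cS$ be the set of laws in $\cP$ that satisfy the following condition.

\begin{assumption}\label{ass:surface}
There are $\kappa\in\bbR$, $\xi\in[-1,1]$ and $\gamma\in[\gamma_-,\gamma_+]$ such that $\ell(v,u):=\kappa-\xi\log v-\gamma\log u$ satisfies
\[
|\log\covar(v,u)-\ell(v,u)|\le M(u^\rho+v^\rho),\qquad 0<u,v\le1/2 .
\]
\end{assumption}

The extrapolation formula of \cite{ZhongHou2025} corresponds to $\xi=\gamma$, and independence to $\xi=0$. The user need not choose between them. Put $b:=n^{-1/(2\rho+2)}/4$, and run Algorithm \ref{alg:I} with $\alpha/3$ at the three pairs
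\[
(p,q)=(b,b),\quad(b/2,b),\quad(b,b/2).
\]
Keep those $(\kappa,\xi,\gamma)$ in the above ranges for which each of the three intervals contains an $x>0$ with $|\log x-\ell(p,q)|\le M(p^\rho+q^\rho)$. For $\log\covar(v,u)$, report the convex hull of the resulting values $\ell(v,u)\pm M(u^\rho+v^\rho)$. For CoES, first subtract $\log(1-\gamma)$ from each value.

\begin{theorem}\label{th:surface}
For every $n$ and $P\in\cS$, with probability at least $1-\alpha$ these intervals cover $\log\covar(v,u)$ and $\log\coes(v,u)$ for all $u,v\in(0,1/2]$. Let $\beta\in(0,1)$. There are $c,C>0$, depending only on $\alpha,\beta,M,\rho,\gamma_\pm$, with the following properties for $n\ge C$. Under each $P\in\cS$, with probability at least $1-\beta$ the lengths are at most
\begin{equation}\label{eq:surface}
C\,n^{-\rho/(2\rho+2)}\bigl\{1+\log(b^2/(uv))\bigr\}\qquad\text{for all }u,v\le b .
\end{equation}
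For any $u,v\le b$, every estimator of either target has, under some $P\in\cS$ and with probability at least $1/4$, an error of at least \eqref{eq:surface} with $C$ replaced by $c$.
\end{theorem}

\section{Examples}\label{sec:examples}

The coverage in Theorem \ref{th:main}(a) needs no checking. The following examples illustrate the other statements. The first three items cover the four simulation models of \cite{ZhongHou2025}. Each of those is right-tail increasing, so Remark \ref{rem:regular}(ii) applies and \eqref{eq:lambda} holds with $\lambda=1$.
\begin{itemize}
\item The logistic model has an extreme value copula. Such copulas are stochastically increasing \citep{Garralda2000}, and hence right-tail increasing.
\item In the Cauchy and Student models, $(X,Y)$ is an increasing transform of $(|Z_1|,|Z_2|)$, where $(Z_1,Z_2)$ is Student with $d$ degrees of freedom and correlation parameter $\varrho\ge0$. Given $|Z_2|=y$, the variable $|Z_1|$ has the law of $c(y)|\varrho y/c(y)+T|$, where $c(y)\propto\sqrt{d+y^2}$ and $T$ is symmetric and unimodal. Both $c(y)$ and $y/c(y)$ increase, so this law is stochastically increasing in $y$.
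\item In the Pareto model, $\bP(Z_1>x,Z_2>y)=(1+x+y)^{-1/2}$ and $(X,Y)=(Z_1^{1/6},Z_2)$. Here $\bP(Z_1>x\mid Z_2>y)=\{1+x/(1+y)\}^{-1/2}$ increases in $y$, and $\covar(v,u)=(uv)^{-1/3}(1-u^2)^{1/6}$. Assumptions \ref{ass:hall} and \ref{ass:surface} hold with $\xi=\gamma=1/3$, $\rho=2$ and $M=1/4$.
\item Let $X=Y^\xi Z^\gamma$, where $Y$ and $Z$ are independent standard Pareto variables and $0<\xi<\gamma$. This pair is asymptotically independent. We have $\covar(v,u)=v^{-\xi}\var_X(1-u)$ and $\overline F_X(x)=(\gamma x^{-1/\gamma}-\xi x^{-1/\xi})/(\gamma-\xi)$. Both assumptions hold with $\rho=\gamma/\xi-1$ and a suitable $M$.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

Inference for CoVaR does not need a dependence model. One interval is valid for all laws in finite samples and loses no first-order efficiency at regular ones. For extreme CoVaR and CoES at a given stress level, a univariate condition on the stressed tail is enough. In both problems the worst case comes from large losses near the unknown stress threshold, which produce the normalization $k^{3/2}/n$ and the exponent $\rho/(2\rho+2)$.

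The results assume independent and identically distributed observations. The extrapolative bands need $M$, $\rho$ and $\gamma_\pm$ as inputs, and we prove their optimality only up to constants. The constants in the algorithms were chosen to keep the proofs short and have not been tuned by simulation.

\appendix
\section{Supplementary Material}

\subsection{Auxiliary results}

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use four standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $B$ is binomial with mean $\mu$, then each of the events $\pm(\sqrt B-\sqrt\mu)\ge t$ has probability at most $e^{-t^2}$. This is Chernoff's bound combined with $H^2\le\mathrm{KL}$. Hence $\bP_\nu(h(\nu)\ge t)\le6e^{-t^2/12}$, and in particular $\bP_\nu(h(\nu)\ge c_\alpha)\le\alpha$.
\item The total variation distance between $P^n$ and $Q^n$ is at most $\sqrt nH(P,Q)$. So if $nH^2(P_0,P_1)\le1/4$ and $A_0,A_1$ are disjoint sets, then for any statistic there is an $i$ such that it misses $A_i$ with probability at least $1/4$ under $P_i$.
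\item For a pointwise measurable VC-subgraph class with envelope $\bar f$,
\[
\bE\sup_f\Bigl|\sum_{i\le n}\{f(X_i,Y_i)-\bE f\}\Bigr|\le C(n\bE\bar f^2)^{1/2},
\]
where $C$ depends only on the VC index \citep[Theorems 2.6.7 and 2.14.1]{vdVW1996}.
\item Suppose that $\log(dQ_{n,t}/dQ_{n,0})=tW_n-t^2/2+o_{\bP}(1)$ for each real $t$, with $W_n\xrightarrow{d}N(0,1)$ under $Q_{n,0}$. Then the $Q_{n,t}$ are contiguous to $Q_{n,0}$. Moreover, for any estimators $\tilde t_n$ and $c>0$,
\[
\sup_{A\text{ finite}}\liminf_n\max_{t\in A}Q_{n,t}(|\tilde t_n-t|>c)\ge2\overline\Phi(c)
\]
\citep[Theorem 3.11.5]{vdVW1996}.
\end{enumerate}

\begin{lemma}\label{lem:slab}
Let $F,F'$ be continuous laws on $\bbR$ and $0<\omega<1$. There are $P_0,P_1\in\cP$ with stressed laws $F$ and $(1-\omega)F+\omega F'$ such that $nH^2(P_0,P_1)\le2k\omega^2$. Under both, every conditional law of $X$ given $V$ is $F$ or $F'$.
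\end{lemma}

\begin{proof}
Mix the three laws $F\otimes\mathrm U(2,3)$, $F'\otimes\mathrm U(1,2)$ and $F\otimes\mathrm U(0,1)$. Use the weights $(p,\,p\omega,\,1-p-p\omega)$ for $P_0$ and $(p-p\omega,\,p\omega,\,1-p)$ for $P_1$. The stress events are $\{Y>2\}$ and $\{Y>1\}$, respectively. Finally, $H^2\le(p\omega)^2/p+(p\omega)^2/(1-p)\le2p\omega^2$.
\end{proof}

\begin{lemma}\label{lem:lan}
Let the laws $P_n$ satisfy Assumption \ref{ass:regular}.
\begin{enumerate}[label=(\roman*)]
\item We have $\sigma^2\ge m/2$, $s\sqrt k\le3\sigma$ and $\Lambda_n\sigma=O(m)$. For fixed $K$, uniformly over $|Z_n(x)|\le K$ and $1\le A\le\Lambda_n$,
\begin{equation}\label{eq:window}
n\bP(X>x,\,|V-p|\le Aw)=O(A\sigma).
\end{equation}
\item There are laws $Q_t\in\cP$, with $Q_0=P_n$, whose $n$-fold products satisfy the hypothesis of (F4). For fixed $t$ and $K$, uniformly over $|Z_n(x)|\le K$,
\begin{equation}\label{eq:shift}
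k\{\Psi_{Q_t}(x)-q\}/\sigma=Z_n(x)+t+o(1).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $p,q\le1/2$, we have $\sigma^2\ge kq/2$ and $\sigma^2\ge k(s-q)^2/2$. These give the first two bounds. Adding the relation in the assumption over pieces of length at most $w$, and using $nw=\sqrt k$, gives \eqref{eq:window}. The same summation with $x=\theta$ over $[p-\Lambda_nw,p]$ gives $\Lambda_ns\sqrt k\le m+o(\Lambda_n\sigma)$. As $\sigma\le2\sqrt m+s\sqrt k$ and $\Lambda_n\le m^{1/4}$, it follows that $\Lambda_n\sigma=O(m)$. In particular $\sigma=o(m)$. So for large $n$ the continuous non-increasing function $Z_n$ takes every value in $[-K,K]$.

(ii) Let $f_0=\{\one(X>\theta)-s\}\one(V\le p)$ and $\psi=f_0-\bE f_0$, where $V$ and all expectations refer to $P_n$. Then $|\psi|\le2$ and $n\bE\psi^2=\sigma^2$. Put $dQ_t=(1+t\psi/\sigma)\,dP_n$, which is a law in $\cP$ for large $n$. Since $\sigma\to\infty$, a Taylor expansion and Lindeberg's theorem give the hypothesis of (F4) with $W_n=\sum_i\psi(X_i,Y_i)/\sigma$.

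The stress event of $Q_t$ is $\{V\le v_t\}$, where $p=v_t+(t/\sigma)\bE[\psi\one(V\le v_t)]$. For large $n$ the density is at least $1/2$, so $v_t\le2p$. The Cauchy--Schwarz inequality then gives $|v_t-p|=O(w)$. Put $f=\{\one(X>x)-s\}\one(V\le v_t)$. Then
\[
\int f\,dQ_t=p\Psi_{Q_t}(x)-sp,\qquad \bE f=p\Psi(x)-sp+o(\sigma/n),
\]
the second identity by Assumption \ref{ass:regular}. By (i), $\bE|f-f_0|=O(\sigma/n)$. Hence
\[
\int f\,dQ_t-\bE f=\frac t\sigma\bE[\psi f]=\frac{t\sigma}n+O(1/n).
\]
Multiplying by $n/\sigma$ gives \eqref{eq:shift}.
\end{proof}

Both sides of \eqref{eq:shift} are monotone in $x$, and $K$ is arbitrary. Therefore, for fixed $c\ge0$ and uniformly over all real $x$,
\begin{equation}\label{eq:shift2}
k|\Psi_{Q_t}(x)-q|/\sigma\le c\quad\Longrightarrow\quad|Z_n(x)+t|\le c+o(1).
\end{equation}

\begin{lemma}\label{lem:pareto}
Let $0<a\le1/2$, $0<\epsilon\le1/4$, $\gamma=\gamma_-$ and $\gamma_1=\gamma/(1-\epsilon)<1$. Let $F_0$ be the Pareto law with survival function $t=t(x)=x^{-1/\gamma}$, $x\ge1$. Put $\delta=a\epsilon/(1-\epsilon)$. Let $S$ be the law with $F_0$-density $\{(a/t)^\epsilon-1\}_+/\delta$, and let $F_1=(F_0+\delta S)/(1+\delta)$. Let $x_i(u)$ be the upper $u$-quantile of $F_i$.
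\begin{enumerate}[label=(\roman*)]
\item $\overline F_1\ge\overline F_0$, $\overline S(x)\le\sqrt{3t/a}$, and $H^2(F_0,F_1)\le6a\epsilon^2$.
\item There is $\kappa_1$ such that $|\log x_1(u)-\kappa_1+\gamma_1\log u|\le(2\epsilon/\rho')(u/a)^{\rho'}$ for all $u\in(0,1)$ and $\rho'>0$.
\item For $u\le a$, $\log\{x_1(u)/x_0(u)\}\ge\frac12\gamma\epsilon\{1+\log(a/u)\}$. The same bound holds for the tail means $u^{-1}\int_0^ux_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Under $F_0$ the variable $t$ is uniform. The density of $S$ integrates to one and is non-increasing in $t$, so $\overline S\ge\overline F_0$. Its square integrates to $2(1-\epsilon)/\{a(1-2\epsilon)\}\le3/a$. The bound on $\overline S$ follows by Cauchy--Schwarz. The $\chi^2$-divergence bounds $H^2$ and is at most $3\delta^2/a\le6a\epsilon^2$.

(ii) The function $(1+\delta)\overline F_1$ equals $a^\epsilon t^{1-\epsilon}/(1-\epsilon)$ for $t\le a$, and $t+\delta$ for $t\ge a$. Put $\eta=(1-\epsilon)(1+\delta)=1-\epsilon(1-a)$, and write $x_1(u)=t_u^{-\gamma}$. For $u\le a/\eta$,
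\[
t_u=t^*_u:=a(\eta u/a)^{1/(1-\epsilon)}.
\]
For $u>a/\eta$ we have $d\log t_u/d\log u=1+\delta/t_u\in[1,1/(1-\epsilon)]$. Hence
\[
|\log t_u-\log t_u^*|\le2\epsilon\log(u/a)\le(2\epsilon/\rho')(u/a)^{\rho'}
\]
in that range. Since $-\gamma\log t^*_u=\kappa_1-\gamma_1\log u$ for a constant $\kappa_1$, and $\gamma<1$, this proves (ii).

(iii) For $u\le a$, $\log\{x_1(u)/x_0(u)\}=\gamma_1\{\epsilon\log(a/u)-\log\eta\}$, and $-\log\eta\ge\epsilon/2$. The tail means are $x_0(u)/(1-\gamma)$ and $x_1(u)/(1-\gamma_1)$, so their ratio is larger still.
\end{proof}

\subsection{Proof of Proposition \ref{pro:noexact}}

Fix $x$. Mixing $P$ with a small multiple of a Gaussian law and passing to the limit, we may assume that $P$ has full support. Choose $y^1>\dots>y^{n+1}$. The horizontal lines at these heights and the vertical line at $x$ cut the plane into $2(n+2)$ rectangles. Let $Q$ range over the laws that have the same conditional distribution as $P$ in each rectangle and arbitrary positive weights. Then $g:=Q^n(x\in J)-(1-\alpha)$ is a polynomial of degree at most $n$ in the weights. As affine coordinates on the simplex of weights, take $Q(X>x)$ together with
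\[
A_i=Q(X>x,Y>y^i)-pq,\qquad A_i'=Q(X\le x,Y>y^i)-p(1-q),\qquad i\le n+1 .
\]
For each $i$, the subspace $A_i=A_i'=0$ meets the open simplex. There $Q$ has CoVaR equal to $x$, so $g=0$. Hence $g$ vanishes on that whole subspace, and each monomial of $g$ contains $A_i$ or $A_i'$. This holds for all $n+1$ indices, while the degree is at most $n$. Thus $g\equiv0$. Take $Q=P$.\qed

\subsection{Proof of Theorem \ref{th:minimax}}

(a) Apply Lemma \ref{lem:slab} with $F=\mathrm U(0,1)$, $F'=\mathrm U(1,2)$ and $\omega=\min\{q,k^{-1/2}\}/4$. Then $nH^2\le1/8$. If $|\Psi_{P_0}(x)-q|\le\omega/16$, then $0<x<1$ and
\[
\Psi_{P_1}(x)-\Psi_{P_0}(x)=\omega\{1-\Psi_{P_0}(x)\}\ge\omega/4.
\]
So the two sets $\{x:|\Psi_{P_i}(x)-q|\le\omega/16\}$ are disjoint, and (F2) applies.

(b) The upper bound uses the argument of \cite{Wald1943}. Put $k'=\lceil k\rceil$ and $j=\lceil m\rceil$. The $(k'+1)$-th smallest $V_i$, denoted $B$, has the law $\mathrm{Beta}(k'+1,n-k')$. Given $B$, the $k'$ selected values of $X$ are independent with continuous survival function $G(\cdot,B)/B$. So $G(\hat\theta,B)/B\sim\mathrm{Beta}(j,k'+1-j)$ independently of $B$, and $B':=G(\hat\theta,B)\sim\mathrm{Beta}(j,n+1-j)$. Since $G$ is $1$-Lipschitz in $v$,
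\[
k|\Psi(\hat\theta)-q|\le n|B-p|+n|B'-pq|.
\]
The law of the right side does not depend on $P$. Moreover, $n(B-p)/\sqrt{k(1-p)}\xrightarrow{d}N(0,1)$ and $n(B'-pq)=O_{\bP}(\sqrt{kq})$. This gives the uniform rate, and also the upper bound in \eqref{eq:minimax} when $q\to0$.

For the lower bound, let $\Lambda_n=(kq^2)^{1/4}$, so that $\Lambda_nw=o(pq)$. Take independent uniform variables $V$ and $V'$, and set
\[
Y=-V,\qquad X=V'+\one(|V-p|\le2\Lambda_nw).
\]
With $s=1$ we have $\sigma^2\sim k(1-p)$, so $\sigma=o(m)$. For $x\ge1$ we have $G(x,p)=o(pq)$, so $|Z_n(x)|\le K$ forces $x<1$ for large $n$. For such $x$, $G(x,v')-G(x,v)=v'-v$ on $[p-2\Lambda_nw,\,p+2\Lambda_nw]$. Thus Assumption \ref{ass:regular} holds. Apply (F4) to the estimator $-Z_n(\tilde\theta)$ and use \eqref{eq:shift2}. The lower limit of the minimax probability in \eqref{eq:minimax} is then at least $2\overline\Phi(t+\varepsilon)$ for every $\varepsilon>0$.\qed

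\subsection{Proof of Theorem \ref{th:main}(a) and (b)}

(a) Use the cells at $(\theta,y_p)$. The sample can be generated as follows. Draw three independent infinite lists, the $j$-th consisting of independent points with law $P(\cdot\mid C_j)$. Independently, draw $n$ labels with law $\pi$. Observation $i$ is the next unused point of the list named by its label.

For any count vector $\nu$, let $D^\infty(\nu)$ consist of the first $\nu_j$ points of each list. Put $\mathcal T(\nu)=T_\theta(D^\infty(\nu))$ if $h(\nu)\le R_n$, and $\mathcal T(\nu)=\infty$ otherwise. Given the lists, $\mathcal T$ is a fixed function and $N^0:=N(\theta,y_p)$ is $\mathrm{Multinomial}(n_0,\pi)$. Hence the event
\begin{equation}\label{eq:ideal}
\bP_\nu\bigl(\mathcal T(\nu)\ge\mathcal T(N^0)\bigr)>\alpha
\end{equation}
has probability at least $1-\alpha$. On this event $h(N^0)\le R_n$, since otherwise the left side would equal $\bP_\nu(h(\nu)>R_n)\le\alpha$. So $(\theta,y_p)$ is admissible. Also $\mathcal T(N^0)=T_\theta$, because $D^\infty(N^0)=D_0$.

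When $D(\nu)$ exists it equals $D^\infty(\nu)$, and in every case $T_\theta(D^\infty(\nu))\le h(\nu)$. Thus $T^*(\nu)\ge T_\theta(D^\infty(\nu))$ for all $\nu$. It follows that $\hat\alpha(\theta,y_p)$ is at least the left side of \eqref{eq:ideal}, and $\theta$ is accepted.

\medskip
(b) At an admissible point, $T_x\le R_n$ and $T^*\le h$. So $\hat\alpha(x,y)\le\bP_\nu(h(\nu)\ge T_x)$. By (F1),
\begin{equation}\label{eq:contain}
\text{every accepted }x\text{ satisfies }T_x<c_\alpha .
\end{equation}
Put $u=\sqrt{\log(4/\beta)}$ and $t=(c_\alpha/2+u)/\sqrt{n_0}$. Since $n_0\ge n/2$, the number $4t$ is at most the radius in the statement. For fixed $x$, consider the continuous functions
\[
f_1(v)=\sqrt{G(x,v)}-\sqrt{pq},\qquad f_2(v)=\sqrt{v-G(x,v)}-\sqrt{p(1-q)} .
\]
Their sum is negative at $0$ and is at least $1-\sqrt{2p}\ge0$ at $1$. Choose $v^*\in(0,1]$ with $f_2(v^*)=-f_1(v^*)=:f(x)$. The triangle inequality gives $|\sqrt{v^*}-\sqrt p|\le\sqrt2|f(x)|$. Since $p\le1/2$, we also have $|\sqrt{1-v^*}-\sqrt{1-p}|\le(1+\sqrt2)|\sqrt{v^*}-\sqrt p|$. Therefore $d_P(x)\le4|f(x)|$.

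Suppose that $f(x)>t$. Let $y^*=y_{v^*}$, with $y^*=-\infty$ if $v^*=1$. By (F1), with probability at least $1-\beta/2$,
\[
\sqrt{N_1(x,y^*)}<\sqrt{n_0\pi_1}-c_\alpha/2,\qquad\sqrt{N_2(x,y^*)}>\sqrt{n_0\pi_2}+c_\alpha/2 .
\]
Let $x'\ge x$. If $y\ge y^*$ then $N_1(x',y)\le N_1(x,y^*)$, and if $y\le y^*$ then $N_2(x',y)\ge N_2(x,y^*)$. Hence $T_{x'}>c_\alpha$, and by \eqref{eq:contain} $I$ misses $[x,\infty)$.

Now take a non-increasing sequence $x_i$ in the set $\{f>t\}$ such that the half-lines $[x_i,\infty)$ cover that set. The events $\{I\cap[x_i,\infty)=\emptyset\}$ decrease, so their intersection also has probability at least $1-\beta/2$. The set $\{f<-t\}$ is treated symmetrically. Thus $I\subset\{|f|\le t\}\subset\{d_P\le4t\}$ with probability at least $1-\beta$.

For the converse, fix $(x,y)$ and let $Q=\sum_j\pi_jP(\cdot\mid C_j)$, using any absolutely continuous law on a $P$-null cell. Then $H(P,Q)$ is the norm in \eqref{eq:d} at $v=\overline F_Y(y)$. Mix $Q$ with a small multiple of a law that has a positive density and cell probabilities $\pi$. The mixture lies in $\cP$ and has CoVaR equal to $x$. Letting the multiple tend to zero gives $Q^n(x\in J)\ge1-\alpha$. By (F2), $\bP(x\in J)\ge1-\alpha-\sqrt nH(P,Q)$. Take the infimum of $H(P,Q)$ over $y$.\qed

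\subsection{Proof of Theorem \ref{th:main}(c)}

Write $R=R_n$ and $\mu=n_0\pi$. We have $R\to\infty$, $R=o(\Lambda_n)$, $R=o(m^{1/4})$ and $r/n\sim m^{-1/4}$. Fix $K$ and let $\cX=[x_-,x_+]=\{x:|Z_n(x)|\le K\}$. Throughout, $v=\overline F_Y(y)$ and $v'=\overline F_Y(y')$. Call a subsample of size $n_0$ \emph{close} if it contains the first $n_1:=n-2r$ observations. In particular $D_0$ is close.

\medskip
\noindent\emph{Step 1. With probability tending to one, the following holds for all admissible $(x,y)$ with $x\in\cX$: we have $|v-p|<2Rw$, and $D(\nu)$ exists and is close whenever $h(\nu)\le R$.}

Admissibility implies $|\sqrt{N_1+N_2}-\sqrt{n_0p}|\le R/2$. On the other hand, $\sqrt{n_0(p\pm2Rw)}-\sqrt{n_0p}\sim\pm R$. The first claim follows from (F1) and the monotonicity of $N_1+N_2$ in $y$.

The three cells then contain the fixed sets
\[
\{X>x_+,\,V<p-2Rw\},\qquad\{X\le x_-,\,V<p-2Rw\},\qquad\{V>p+2Rw\}.
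\]
By Lemma \ref{lem:lan}(i), $R\sigma=o(m)$. So by \eqref{eq:window} these sets have probabilities $\pi_j(1+o(1))$. With probability tending to one, each of the index blocks $(n_1,n_0]$ and $(n_0,n]$ has at least $r\pi_j/2$ points in the $j$-th set. If $h(\nu)\le R$ and $h(N(x,y))\le R$, then
\[
|\nu_j-N_j(x,y)|\le3R\sqrt{\mu_j}=o(r\pi_j).
\]
So $\nu_j$ lies between the number of points of $C_j$ among the first $n_1$ observations and the number among all $n$. This proves the second claim.

\medskip
\noindent\emph{Step 2. The count paths of all close subsamples are locally straight.}

Define
\[
L(\nu)=\frac{\nu_1-\mu_1-s(\nu_1+\nu_2-n_0p)}{\sigma\sqrt{n_0/n}},\qquad U(\nu)=\frac{\nu_1+\nu_2-n_0p}{\sqrt{n_0p(1-p)}} .
\]
Under the multinomial law both have mean zero and variance one, and both are asymptotically normal. Fix $A$. We claim that, uniformly over close $D$, $x\in\cX$, and $y,y'$ with $v,v'\in[p-3Rw,\,p+3Rw]$ and $|v'-v|\le Aw$,
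\begin{align}
L(N_D(x,y'))-L(N_D(x,y))&=o_{\bP}(1),\label{eq:L}\\
U(N_D(x,y'))-U(N_D(x,y))&=\frac{v'-v}{w\sqrt{1-p}}+o_{\bP}(1).\label{eq:U}
\end{align}
For $y'<y$, the numerator of the difference in \eqref{eq:L} is the sum over $D$ of
\[
f=\{\one(X>x)-s\}\one(y'<Y\le y).
\]
These functions form a VC-subgraph class of bounded index. An envelope is $\bar f=\{\one(X>x_-)+s\}\one(|V-p|\le3Rw)\le2$, and $n\bE\bar f=O(R\sigma)$ by Lemma \ref{lem:lan}(i). Whatever $D$ is, its points with index above $n_1$ contribute at most
\[
\sum_{i>n_1}\bar f(X_i,Y_i)=O_{\bP}(R\sigma r/n)=o_{\bP}(\sigma).
\]
The sum over $i\le n_1$ has mean $o(\sigma)$ by Assumption \ref{ass:regular}. By (F3), its fluctuation is uniformly $O_{\bP}(\sqrt{R\sigma})=o_{\bP}(\sigma)$. This proves \eqref{eq:L}. The same argument with $f=\one(y'<Y\le y)$, and $\sqrt k$ in place of $\sigma$, proves \eqref{eq:U}.

\medskip
\noindent\emph{Step 3. Fix $A$. Uniformly over close $D$, $x\in\cX$ and $|v-p|\le2Rw$ such that $\nu=N_D(x,y)$ satisfies $|L(\nu)|\le A$ and $|U(\nu)|\le A$,}
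\begin{equation}\label{eq:TL}
T_x(D)=|L(\nu)|+o_{\bP}(1).
\end{equation}

Let $\chi(\nu)^2=\sum_j(\nu_j-\mu_j)^2/\mu_j$. Since $\min_j\mu_j\to\infty$, we have $h=\chi+o(1)$ uniformly on sets where either of the two is bounded. On the plane $\sum_j(\nu_j-\mu_j)=0$, the norm of a linear form with respect to $\chi$ is its multinomial standard deviation. So $L$ and $U$ are unit forms, and they are not proportional. Choose a unit form $L^\perp$ such that
\[
\chi^2=L^2+(L^\perp)^2,\qquad U=c_1L+c_2L^\perp,\qquad|c_1|\le1,\quad c_2>0 .
\]
As $y'$ decreases, $N_D(x,y')$ changes by one observation at a time. Its steps have $\chi$-length $o(1)$, and $U$ increases. Consider the stretch $|v'-v|\le(2A+3)w$. By Step 2, on this stretch $L=L(\nu)+o_{\bP}(1)$, while $U$ runs from below $-(A+2)$ to above $A+2$.

Off the stretch, $\chi\ge|U|>A+2$, and hence $h>A+1$. On the stretch, $\chi\ge|L|$, and hence $h\ge|L(\nu)|-o_{\bP}(1)$. This is the lower bound in \eqref{eq:TL}. For the upper bound, note that $c_2L^\perp=U-c_1L$ has opposite signs at the two ends of the stretch. So $L^\perp=o(1)$ at some point of the stretch, and there $h=|L(\nu)|+o_{\bP}(1)$.

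\medskip
\noindent\emph{Step 4. The endpoints of $I$.}

Put $W_n=-L(N(\theta,y_p))$, so that $W_n\xrightarrow{d}N(0,1)$. Apply (F3) with the envelope $\one(x_-<X\le x_+,\,Y>y_p)$, whose mean is $2K\sigma/n$. This gives $L(N(x,y_p))=Z_n(x)-W_n+o_{\bP}(1)$ uniformly on $\cX$. Also, $U(N(x,y_p))$ does not depend on $x$ and is tight. By Step 3,
\[
T_x=|Z_n(x)-W_n|+o_{\bP}(1)\qquad\text{uniformly on }\cX .
\]
In particular, with probability tending to one every $x\in\cX$ has an admissible $y$, namely the minimizer in \eqref{eq:T}.

By Steps 1 and 3, for each fixed $A$ we have $T^*(\nu)=|L(\nu)|+o_{\bP}(1)$, uniformly over $h(\nu)\le A$ and admissible $(x,y)$ with $x\in\cX$. Under the multinomial law, $h(\nu)$ is tight and $L(\nu)$ is asymptotically standard normal. Therefore $\hat\alpha(x,y)=2\overline\Phi(T_x)+o_{\bP}(1)$ uniformly. So for each $\varepsilon>0$, with probability tending to one, a point $x\in\cX$ is accepted if $|Z_n(x)-W_n|\le z-\varepsilon$ and is rejected if $|Z_n(x)-W_n|\ge z+\varepsilon$.

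Suppose now that some $x>x_+$ is accepted. By \eqref{eq:contain} there is a $y$ such that $|L|\le c_\alpha+1$ and $|U|\le c_\alpha+1$ at $N(x,y)$. Since $U$ does not depend on $x$, \eqref{eq:U} and monotonicity give $|v-p|=O_{\bP}(w)$. Since $L$ is non-increasing in $x$, \eqref{eq:L} then gives
\[
-c_\alpha-1\le L(N(x_+,y))=-K-W_n+o_{\bP}(1).
\]
The limiting probability of this event tends to zero as $K\to\infty$. The case $x<x_-$ is symmetric. Hence $Z_n(\inf I)=W_n+z+o_{\bP}(1)$ and $Z_n(\sup I)=W_n-z+o_{\bP}(1)$.

\medskip
\noindent\emph{Step 5. The converse.}

Let $\tilde t_n=-\{Z_n(\inf J_n)+Z_n(\sup J_n)\}/2$. Take $Q_t$ from Lemma \ref{lem:lan}, and let $\theta_t$ be its CoVaR. By \eqref{eq:shift2}, $Z_n(\theta_t)=-t+o(1)$. By contiguity, the bound on the length of $J_n$ also holds with $Q_t$-probability tending to one. Honesty then gives
\[
\limsup_nQ_t^n(|\tilde t_n-t|>c+\varepsilon)\le\alpha
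\]
for all $t$ and $\varepsilon>0$. By (F4), $2\overline\Phi(c+\varepsilon)\le\alpha$. Thus $c\ge z$.\qed

\subsection{Proof of Theorem \ref{th:extreme}}

(a) The counts $E(y_p)$ and $E(\covar(p,q_j),y_p)$ are binomial with means $k$ and $kq_j$. By (F1), $\covar(p,q_j)\in B_j$ for all $j$, except on an event of probability at most
\[
2e^{-t_0^2}+\sum_{j\ge0}2e^{-t_j^2}\le\alpha.
\]
Outside that event the true $(\kappa,\gamma)$ lies in $\widehat\Theta$, so all CoVaR intervals cover. Integrating Assumption \ref{ass:hall} in \eqref{eq:coes} gives
\[
|\log\coes(p,u)-\kappa+\gamma\log u+\log(1-\gamma)|\le Mu^\rho,
\]
so all CoES intervals cover as well.

\medskip
(b) Write $a=a_\lambda\in[a_1,a_0]$ and choose $j\ge0$ with $q_j\le a<q_{j+1}$. For large $k$, $q_{j+1}\le1/4$. For $i\in\{j,j+1\}$, the definition of $a_\lambda$ gives
\begin{equation}\label{eq:two}
q_i^{\lambda-1}k^{-1/2}\le2a^\rho,\qquad a^\rho\sqrt{kq_i}\ge2^{i/2}a_1^\rho\sqrt{ka_1}=2^{i/2}.
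\end{equation}
Put $t=\sqrt{\log(6/\beta)}$, and define $v_\pm$ by $\sqrt{nv_\pm}=\sqrt k\pm(t_0+t)$. Then $|v_\pm-p|\le Cp/\sqrt k$. Let $A$ be a constant chosen below, and take $k_0$ so large that $Aa_0^\rho\le1/2$. Put
\[
x_i^\pm=\covar\bigl(p,\,q_i(1\mp Aa^\rho)\bigr).
\]
By \eqref{eq:lambda} and the first bound in \eqref{eq:two}, $|G(x_i^\pm,v_\pm)-G(x_i^\pm,p)|\le C'pq_ia^\rho$, where $C'$ does not depend on $A$. For $A>C'$, the second bound in \eqref{eq:two} then yields
\begin{align*}
\sqrt{nG(x_i^+,v_+)}&\le\sqrt{kq_i}-(A-C')2^{i/2}/3,\\
\sqrt{nG(x_i^-,v_-)}&\ge\sqrt{kq_i}+(A-C')2^{i/2}/3 .
\end{align*}
Choose $A$ so that $(A-C')2^{i/2}/3\ge t_i+t$ for all $i\ge0$.

Apply (F1) once to each of the six counts $E(y_{v_\pm})$ and $E(x_i^\pm,y_{v_\pm})$, $i\in\{j,j+1\}$. With probability at least $1-\beta$, every $y$ with $|\sqrt{E(y)}-\sqrt k|\le t_0$ lies between $y_{v_+}$ and $y_{v_-}$, and
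\[
\sqrt{E(x_i^+,y_{v_+})}<\sqrt{kq_i}-t_i,\qquad\sqrt{E(x_i^-,y_{v_-})}>\sqrt{kq_i}+t_i .
\]
Since $E(x,y)$ is non-increasing in both arguments, $B_i\subset(x_i^-,x_i^+)$ on this event.

By Assumption \ref{ass:hall}, every $(\kappa',\gamma')\in\widehat\Theta$ then satisfies
\[
|(\kappa'-\kappa)-(\gamma'-\gamma)\log q_i|\le Ca^\rho,\qquad i\in\{j,j+1\}.
\]
Subtracting the two relations gives $|\gamma'-\gamma|\le Ca^\rho$. So the same expression at any $u\le a$ is at most $Ca^\rho\{1+\log(a/u)\}$. Finally, $Mu^\rho\le Ma^\rho$, and $\log(1-\gamma)$ is Lipschitz on $[\gamma_-,\gamma_+]$. This proves (b).

\medskip
(c) Use Lemma \ref{lem:pareto} with $a=a_\lambda$, $\rho'=\rho$ and $\epsilon=c_0a^\rho$. If the constant $c_0$ is small, both $F_0$ and $F_1$ satisfy Assumption \ref{ass:hall} when used as stressed laws. By Lemma \ref{lem:pareto}(iii) and (F2), it suffices to realize them by laws $P_0,P_1$ that satisfy \eqref{eq:lambda} and $nH^2(P_0,P_1)\le1/4$. Condition \eqref{eq:lambda} holds whenever $\bP(X>x\mid V)\le\Psi(x)^\lambda$ almost surely for all $x$.

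Let first $\lambda\ge1/2$, and let $Y$ be uniform. Under $P_i$, let $X$ given $V$ have law $F_i$ if $V\le p$ and law $F_0$ otherwise. Since $\overline F_0\le\overline F_1$, both laws lie in $\cH_1\subset\cH_\lambda$. Moreover $nH^2\le6ka\epsilon^2=6c_0^2$.

Let now $\lambda<1/2$. Put $\zeta=a^\lambda/8$, and apply Lemma \ref{lem:slab} with
\[
F=F_0,\qquad F'=(1-\zeta)F_0+\zeta S,\qquad\omega=\frac{\delta}{(1+\delta)\zeta}\le11a^{1-\lambda}\epsilon=\frac{11c_0}{\sqrt k}.
\]
The stressed laws are $F_0$ and $F_1$, and $nH^2\le242c_0^2$. Under both laws, $\Psi(x)\ge t:=\overline F_0(x)$. So it remains to check that $\overline{F'}(x)=t+\zeta\{\overline S(x)-t\}$ is at most $t^\lambda$. We have
\[
t^\lambda-t\ge t^\lambda(1-\sqrt t)\ge t^\lambda(1-t)/2.
\]
If $t\ge a$, then $\zeta(\overline S-t)\le t^\lambda(1-t)/8$. If $t\le a\le1/2$, then
\[
\zeta\overline S\le\frac{a^\lambda}8\sqrt{3t/a}\le\frac{t^\lambda}4\le\frac{t^\lambda(1-t)}2.
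\]
Thus $P_0,P_1\in\cH_\lambda$. Taking $c_0$ small completes the proof.\qed

\subsection{Proof of Theorem \ref{th:surface}}

By Theorem \ref{th:main}(a), all three intervals cover with probability at least $1-\alpha$. The true $(\kappa,\xi,\gamma)$ is then kept, and coverage follows as in Theorem \ref{th:extreme}(a).

By Theorem \ref{th:main}(b), the following holds with probability at least $1-\beta$. For each of the three pairs $(p,q)$ and each $x$ in the corresponding interval, there is a $p'$ with
\[
|\sqrt{G(x,p')}-\sqrt{pq}|\le C/\sqrt n,\qquad|\sqrt{p'}-\sqrt p|\le C/\sqrt n .
\]
Put $q'=G(x,p')/p'$. Since $(npq)^{-1/2}\le Cb^\rho$, both $p'/p$ and $q'/q$ are $1+O(b^\rho)$. Also $\covar(p',q')\le x\le\covar(p',q'')$ for all $q''<q'$. Assumption \ref{ass:surface} now gives $|\log x-\ell(p,q)|\le Cb^\rho$. So every kept triple defines a function $\ell'$ within $Cb^\rho$ of $\ell$ at the three pairs. It follows that $|\xi'-\xi|+|\gamma'-\gamma|\le Cb^\rho$, which gives \eqref{eq:surface}.

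For the lower bound, use Lemma \ref{lem:pareto} with $a=b^2$, $\rho'=\rho/2$ and $\epsilon=c_0b^\rho$. Let $P_i$ be the law of $(X,X)$ with $X\sim F_i$. Then $\covar(v,u)=x_i(uv)$, and $\coes(v,u)$ is the tail mean of $F_i$ at level $uv$. Since $(uv)^{\rho/2}\le u^\rho+v^\rho$, part (ii) of the lemma shows that both laws lie in $\cS$ when $c_0$ is small. Also $nH^2\le6na\epsilon^2\le6c_0^2$. Part (iii) of the lemma and (F2) complete the proof.\qed

\end{document}
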